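# The second-order term of the Holevo bound for regular faithful quantum models

Claude

*Autonomous unpublished manuscript*

**Abstract**

We find the exact $N^{-2}$ term of the optimal quadratic Bayes risk for $N$ copies of a smooth family of faithful finite-dimensional states. All collective measurements and all biases are allowed, and the prior is smooth with compact support. The result holds for every smooth scalar target, with arbitrary nuisance parameters. For the full parameter vector it holds where the Holevo program is regular, a condition that can fail only on an algebraic hypersurface of first-order data. The new coefficient is the value of an explicit finite least-squares problem. One set of constraints generalizes Efron's statistical curvature, and the other measures the incompatibility of observables beyond the Gaussian approximation. Three mean-field unitaries followed by a commuting readout attain it. The lower proof shows that this construction already accounts for the third moments of every competitive measurement. We also obtain the second-order minimax risk of regular models, and a closed formula for Hilbert–Schmidt tomography at simple spectrum.

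**Keywords.** Holevo bound; second-order efficiency; statistical curvature; collective measurement; Bayes risk.
**MSC 2020.** 62F12, 62C10, 62C20, 81P50.

## 1 Introduction

The Holevo bound gives the limiting cost of estimating a quantum state, but it does not say how far a finite sample stays from that limit. Many collective measurements attain the bound, and it cannot rank them. In classical statistics the ranking is made by the next term of the risk, where Efron's curvature appears [2, 9]. We determine the corresponding quantum term.

We observe $N$ copies of a faithful state $\rho_\theta$ on $\mathbb C^d$, and estimate either a scalar function of $\theta$ or $\theta$ itself. In the second case we assume the generic regularity condition of Section 2. Let $C_1$ be the Holevo bound. For a smooth compactly supported prior $\pi$, our main theorem gives the least Bayes risk as

$$\frac1N\int \pi C_1+\frac1{N^2}\Big(\int\pi C_2-\mathcal I(\pi)\Big)+o(N^{-2}).$$

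Here $\mathcal I(\pi)$ is the usual gain from prior information. The function $C_2\ge0$ is computed by linear algebra at each point. For tomography in squared Hilbert–Schmidt distance, at eigenvalues $\lambda_1>\dots>\lambda_d>0$, it is

$$C_2=2\sum_{a<b}(b-a)\frac{\lambda_a}{\lambda_a-\lambda_b}.$$

For the upper bound we treat collective observables as functions on a phase space, with $1/N$ in the role of Planck's constant. First-order optimality fixes their gradients along the model, and $C_2$ is the least cost of their Hessians. The lower bound assumes nothing about the form of the measurement. We purify the copies and study the joint moments of the outcome and the purifying system.

**Earlier methods and what is added.** The first-order bound is Holevo's [14]; see [1] for its semidefinite form and [13, 15, 20, 21] for attainability. Gill [11] transferred it to Bayes risk through the van Trees inequality, and our identity (12) is a version of that argument with an exact remainder. Higher-order lower bounds of Bhattacharyya and Barankin type appear in [6, 10]. Exact optimal measurements are known for certain covariant problems [4]. Recent work expands the error of moment estimators built from a fixed observable [8] and bounds the finite-sample risk of procedures with a pilot sample [17]. For polynomial targets in the unrestricted model, quantum U-statistics have exact variance expansions [7, 12]. To our knowledge, matching second-order bounds over all collective measurements were not known for general mixed-state models, even with one parameter.

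Our starting point is Schubr's exact variance formula for thermal Gaussian energies [19]. Its second term is a squared norm of the Hessian of the target, taken in the ordered, complex covariance. The formula is optimal because completeness leaves only one invariant unbiased observable. In a general model the Hessian is undetermined in directions normal to the model, and several targets may have to be measured together. We keep the norm and turn these two difficulties into a constrained minimization. Our theorems are finite-dimensional, so they do not contain the thermal model. The symbol calculus we use is standard [3, 18], and the passage from Bayes to minimax risk follows Levit [16].

Section 2 defines the coefficient and states the results. Sections 3–4 give an exact risk identity and the optimal measurement. Section 5 proves the lower bound. Section 6 treats regularity, minimax risk and examples.

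## 2 Experiment and main conclusions

Let $\Theta\subset\mathbb R^p$ be open, and let $\theta\mapsto\rho_\theta$ be a smooth injective immersion into the positive definite density matrices on $\mathbb C^d$. We consider two kinds of target $g:\Theta\to\mathbb R^m$.

- **(S)** $m=1$ and $g$ is any smooth function.
- **(V)** $m=p$ and $g(\theta)=\theta$.

A procedure is a POVM on $N$ copies with outcome $y\in\mathbb R^m$. For a smooth real weight $W(\theta)\succ0$, its risk and bias are

$$R_N(\theta)=\mathbb E_\theta\,(y-g)^TW(y-g),\qquad b(\theta)=\mathbb E_\theta\, y-g. \tag{1}$$

We usually suppress $\theta$. Inner products are antilinear in the first variable. For an $m$-tuple of vectors $v$ and a matrix $M\succeq0$, write $\alpha\cdot v=\sum_j\alpha_jv_j$ and

$$\|v\|_M^2=\sum_{j,k}M_{jk}\langle v_j,v_k\rangle=\sum_\alpha\|\alpha\cdot v\|^2 .$$

Sums over $\alpha$ always run over the rows of $M^{1/2}$. A superscript $\circ$ on an operator means that its expectation has been subtracted.

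Let $\mathcal C$ be the real space of Hermitian $a$ with $\operatorname{Tr}\rho a=0$. The Holevo bound is

$$C_1=\min_X\max_M\sum_{j,k}M_{jk}Z_{jk},\qquad Z_{jk}=\operatorname{Tr}\rho X_jX_k. \tag{2}$$

Here $X_j\in\mathcal C$ satisfies $\operatorname{Tr}X_j\partial_i\rho=\partial_ig_j$, and $M\succeq0$ has real part $W$. Fix a saddle point $(X,M)$ and put

$$V=\operatorname{Re}Z+W^{-1/2}\big|W^{1/2}(\mathrm i\operatorname{Im}Z)W^{1/2}\big|W^{-1/2}.$$

Then $V$ is real, $V\succeq Z$ and $C_1=\operatorname{Tr}WV$. Choose $n_1,\dots,n_m\in\mathbb C^m$ with Gram matrix $V-Z$. The saddle-point conditions say that, for a real matrix $\Lambda$ of multipliers,

$$\|n\|_M=0,\qquad \frac12\sum_j\big(M_{jk}\,\rho X_j+\overline{M_{jk}}\,X_j\rho\big)=\sum_i\Lambda_{ik}\,\partial_i\rho. \tag{3}$$

In (S) we have $M=W$, $n=0$ and $\Lambda=WI_Q^{-1}\nabla g$, where $I_Q$ is the SLD Fisher matrix. In (V), pairing (3) with the $X_l$ gives $\Lambda=VW$. Set

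$$r=\operatorname{rank}(V-Z)=\tfrac12\operatorname{rank}\operatorname{Im}Z,\qquad s=\dim\operatorname{span}_{\mathbb R}\{[X_j,\rho]\}.$$

We call experiment (V) *regular* if $X$ and $M$ can be chosen smooth on $\Theta$, the rank $r$ is locally constant, and

$$\operatorname{rank}M=p-r,\qquad s=\min\Big\{p,\ r+\binom d2\Big\}. \tag{4}$$

Both numbers then take their largest possible values; see (3) and Section 4.2. We choose the $n_j$ smooth, for instance as the columns of $(V-Z)^{1/2}$.

To define the second coefficient, let $\mathcal N$ be the complex span of the $n_j$. The real space $\mathcal E=\mathcal C\oplus\mathcal N$ lies in the complex Hilbert space

$$\mathcal F=(\mathcal C+\mathrm i\,\mathcal C)\oplus\mathcal N,\qquad \langle(a,n),(\tilde a,\tilde n)\rangle=\operatorname{Tr}\rho a^*\tilde a+n^*\tilde n .$$

The vectors $w_j=(X_j,n_j)$ have the real Gram matrix $V$. Define real linear forms on $\mathcal E$ by

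$$\tau_i(a,n)=\operatorname{Tr}a\,\partial_i\rho,\qquad \iota_j(e)=-2\operatorname{Im}\langle w_j,e\rangle. \tag{5}$$

They act on the real symmetric tensors $S^k\mathcal E$ by contraction in one slot. Norms and complex combinations of such tensors are taken in the complex tensor powers of $\mathcal F$. Let $\nabla_iw_j\in\mathcal E$ consist of $(\partial_iX_j)^\circ$ and the orthogonal projection of $\partial_in_j$ onto $\mathcal N$. Then

$$C_2=\tfrac12\min\|h\|_M^2, \tag{6}$$

where the minimum is over $h_1,\dots,h_m\in S^2\mathcal E$ satisfying

$$\tau_ih_j=\nabla_iw_j,\qquad \iota_kh_j-\iota_jh_k=(\mathrm i[X_j,X_k])^\circ\qquad\text{for all }i,j,k. \tag{7}$$

The first constraint makes the estimator follow the efficient operators as $\theta$ moves. The second makes its components commute one order beyond the Gaussian limit. It is vacuous in (S).

A *prior* is a smooth probability density $\pi$ with compact support in $\Theta$. Put

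$$\gamma_k=\frac1\pi\sum_i\partial_i(\pi\Lambda_{ik}),\qquad \mathcal I(\pi)=\int\pi\,\gamma^TW^{-1}\gamma .$$

This is finite because $|\nabla\pi|^2/\pi$ is bounded.

**Theorem 2.1 (Second-order Bayes law).** *In experiment (S), and in every regular experiment (V), the constraints (7) are feasible and $C_2$ is smooth. For every prior,*

$$\inf\int\pi R_N=\frac1N\int\pi C_1+\frac1{N^2}\Big(\int\pi C_2-\mathcal I(\pi)\Big)+o(N^{-2}), \tag{8}$$

*where the infimum is over all procedures.*

In particular, $C_2$ does not depend on the choices of $M$ and $n$.

**Theorem 2.2 (Second-order efficiency at prescribed bias).** *Under the same assumptions, let $\beta:\Theta\to\mathbb R^m$ be smooth.*

*(a) For each compact subset of $\Theta$ there are procedures such that, uniformly on it, $b=\beta/N+O(N^{-2})$ and*

$$R_N=\frac{C_1}N+\frac{C_2^\beta}{N^2}+O(N^{-5/2}),\qquad C_2^\beta=C_2+\beta^TW\beta+2\sum_{i,k}\Lambda_{ik}\partial_i\beta_k. \tag{9}$$

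*(b) For every prior, all procedures with $Nb\to\beta$ in $L^2(\pi)$ satisfy*

$$\liminf N^2\int\pi\,(R_N-C_1/N)\ge\int\pi C_2^\beta .$$

**Proposition 2.3 (Regularity is generic).** *For each $d$ and $p\le d^2-1$ there is a nonzero real polynomial in $(\rho,\partial_1\rho,\dots,\partial_p\rho,W)$ such that every experiment (V) is regular on the open set where the polynomial does not vanish. If $p=d^2-1$, the experiment is regular wherever $\rho$ has simple spectrum.*

We make no claim about vector targets when the support of the prior contains nonregular points. Section 6 derives the minimax consequence.

## 3 An exact risk identity and its free directions

### 3.1 Separating the bias

Purify $\rho$ by $\psi=\sum_k\rho^{1/2}|k\rangle\otimes|k\rangle$, and call the second factor the *mirror*. By Naimark's theorem, a procedure consists of commuting self-adjoint operators $y_j$ on the $N$ copies and an ancilla. Let $\Omega$ be the product of $\psi^{\otimes N}$ with the ancilla vector. For a centered one-copy operator $a$, put $\hat a=N^{-1/2}\sum_{k\le N}a^{(k)}$. Define the *defect*

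$$D_j=(y_j^\circ-N^{-1/2}\hat X_j)\Omega. \tag{10}$$

By faithfulness, a risk that is finite at one parameter is finite and smooth at every parameter. We consider only such procedures.

**Lemma 3.1.** *Every procedure satisfies*

$$R_N=\frac{C_1}N+b^TWb+\frac2N\sum_{i,k}\Lambda_{ik}\partial_ib_k+\|D\|_M^2. \tag{11}$$

*Proof.* Since the $y_j$ commute, the vectors $y_j^\circ\Omega$ have a real Gram matrix. Hence $R_N=b^TWb+\|y^\circ\Omega\|_M^2$. Substitute (10) and expand. The square of the $\hat X$ term is $C_1/N$.

For a self-adjoint $Y$ on the copies and the ancilla, (3) gives

$$\operatorname{Re}\sum_jM_{jk}\langle N^{-1/2}\hat X_j\Omega,Y\Omega\rangle=\frac1N\sum_i\Lambda_{ik}\,\partial_i\langle\Omega,Y\Omega\rangle,$$

with $Y$ held fixed in the derivative. For $Y=y_k^\circ-N^{-1/2}\hat X_k$ that derivative equals $\partial_ib_k$. This identifies the cross term. □

Integrating by parts and completing the square, we get

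$$N^2\int\pi\Big(R_N-\frac{C_1}N\Big)=\int\pi\,\big\|Nb-W^{-1}\gamma\big\|_W^2+N^2\int\pi\|D\|_M^2-\mathcal I(\pi). \tag{12}$$

It remains to minimize the defect.

### 3.2 Free Hessians and cubic forms

Fix $\theta$ and assume $\operatorname{rank}M=m-r$, as is automatic in (S). Call a tuple $k$ *free* if it solves (7) with zero right-hand sides. Put

$$\mathcal E_0=\bigcap_i\ker\tau_i,\qquad \mathcal Z=\mathcal E_0\cap\ker\iota,$$

and let $\Pi$ be the orthogonal projection of $\mathbb R^m$ onto $\iota(\mathcal E_0)$.

Let $\mathcal C'$ be the space of centered Hermitian mirror operators. Since $\rho$ is faithful, application to $\psi$ identifies the complexifications of both $\mathcal C$ and $\mathcal C'$ with $\psi^\perp$. Thus $\mathcal F=\psi^\perp\oplus\mathcal N$. The pairing $\langle a'\psi,a\psi\rangle$ between $\mathcal C'$ and $\mathcal C$ is real and nondegenerate. Write $\partial_i\psi=\ell_i\psi$ with $\ell_i\in\mathcal C'_{\mathbb C}$, and set $L_i=\ell_i+\ell_i^*$. Then $\langle L_i\psi,e\rangle=\tau_ie$ for $e\in\mathcal E$.

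Let $\mathcal R=\mathbb R^m\oplus\mathcal C'$, and define the surjection

$$\jmath:\mathcal R_{\mathbb C}\to\mathcal F,\qquad \jmath(c,a')=c\cdot w+a'\psi .$$

For each row $\alpha$ of $M^{1/2}$, its kernel $\mathcal K$ contains a unique vector $\nu_\alpha=(\alpha,a')$. These vectors span $\mathcal K$ by the rank assumption. Since $M+\overline M=2W$ is invertible,

$$\mathcal R_{\mathbb C}=\mathcal K+\overline{\mathcal K}+\mathcal C'_{\mathbb C}. \tag{13}$$

A real symmetric trilinear form $\Delta$ on $\mathcal R$, extended complex-linearly, is *admissible* if

$$\Delta(\mathcal C',\mathcal C',\mathcal C')=0,\qquad \Delta(\overline{\mathcal K},\cdot,\mathcal K)=0,\qquad \Delta(L_i,\cdot,\cdot)=0. \tag{14}$$

**Lemma 3.2.** *(a) The free tuples are exactly those of the form $k_j=\iota_jK+q_j$, with $K\in S^3\mathcal E_0$ and $q_j\in S^2\mathcal Z$. One may take $q=(I-\Pi)k$. This remains true if $\mathcal N$ is enlarged.*

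*(b) For each admissible $\Delta$ there is a free $k$, and for each free $k$ there is a unique admissible $\Delta$, such that*

$$\Delta(\bar v,\bar v',\nu_\alpha)=\langle\jmath v\otimes\jmath v',\alpha\cdot k\rangle\qquad\text{for all }v,v',\alpha. \tag{15}$$

*(c) The rank of the quadratic form $\|k\|_M^2$ on free tuples depends only on $d,p,m,r$ and $\dim\mathcal Z$.*

*Proof.* (a) The first homogeneous constraint says that $k_j\in S^2\mathcal E_0$. Use an orthonormal basis of $\mathbb R^m$ adapted to $\Pi$, and view symmetric tensors as polynomials. Up to the degree factor, the nonzero contractions $\iota_j$ are partial derivatives in independent variables. The second constraint says that the corresponding $k_j$ form a closed one-form, so they have a cubic potential $K$. It also says that the remaining $k_j$ do not involve those variables. The converse is clear.

(b) For $e\in\mathcal F$ define the linear form $e^\flat(v)=\langle\jmath\bar v,e\rangle$, and extend $\flat$ to tensors. The forms $e^\flat$ with $e$ in the complex span of $\mathcal E_0$ are exactly those that annihilate $\overline{\mathcal K}$ and all $L_i$. Such a form is real on $\mathcal C'$ exactly when $e\in\mathcal E_0$. In that case

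$$(e^\flat-\overline{e^\flat})(c,a')=-\mathrm i\,c\cdot\iota e .$$

Hence $e^\flat(\nu_\alpha)=-\mathrm i\,\alpha\cdot\iota e$, and $e^\flat$ is real on all of $\mathcal R$ exactly when $e\in\mathcal Z$. Given $K$ and $q$ as in (a), set

$$\Delta_K=\mathrm i\big(K^\flat-\overline{K^\flat}\big),\qquad \Delta_q(v_1,v_2,v_3)=\sum_{\rm cyclic}(c_1\cdot q)^\flat(v_2,v_3),$$

where $v_l=(c_l,a_l')$. These remarks show that both forms are admissible and that their sum satisfies (15). Uniqueness follows from reality, (13) and the first condition in (14).

Conversely, an admissible $\Delta$ descends to $\mathcal R/\operatorname{span}\{L_i\}$. Choose coordinates $(t,z,\xi)$ there, with $t,\xi$ real and $z$ complex, such that the image of $\mathcal K$ is spanned by the vectors $\partial_t$ and $\partial_z$. The second condition in (14) excludes all monomials containing $tt$, $tz$, $t\bar z$ or $z\bar z$. As a cubic polynomial, therefore,

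$$\Delta=\sum_at_aQ_a(\xi)+P(z,\xi)+\overline{P(z,\xi)}. \tag{16}$$

The coordinates $\xi$ form a basis of $\mathcal Z^\flat$. The $c$-components of the vectors $\partial_{t_a}$ are independent, since $\mathcal K\cap\mathcal C'_{\mathbb C}=0$. Subtracting a suitable $\Delta_q$ thus removes the dependence on $t$.

What remains is $\mathrm i(K^\flat-\overline{K^\flat})$, with $K$ a complex symmetric tensor over the complex span of $\mathcal E_0$. It vanishes on $\mathcal C'$, so the component of $K$ with no factor in $\mathcal N$ is real. In every other component, a factor in $\mathcal N$ absorbs complex scalars. Hence $K$ comes from $S^3\mathcal E_0$.

(c) By (b), the rank equals the dimension of the space of admissible forms. The stated numbers determine how many coordinates of each kind occur in (16). Restriction of the cubics (16) to $\mathcal C'/\operatorname{span}\{L_i\}$ is onto all real cubics there, as imaginary tensors $K$ show. The admissible forms are the kernel of this restriction, so their dimension is determined too. □

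## 4 A measurement attaining the coefficient

### 4.1 Collective observables as symbols

Take as ancilla $2m$ bosonic modes in the vacuum. Their fields $\varphi(n)$, $n\in\mathbb C^{2m}$, satisfy $\langle\varphi(n)\varphi(\tilde n)\rangle=n^*\tilde n$. The first $m$ modes carry the vectors $n_j$, and the others are *pointers*.

Let $\mathcal P$ be the product of the affine space of trace-one Hermitian matrices $\sigma$ with the real dual of $\mathbb C^{2m}$. A pair $f=(a,n)$ with $a$ Hermitian is an affine function on $\mathcal P$. Put

$$Q_N(f)=\frac1N\sum_{k\le N}a^{(k)}+\frac{\varphi(n)}{\sqrt N},\qquad \{f,\tilde f\}=\mathrm i\operatorname{Tr}\sigma[a,\tilde a]-2\operatorname{Im}n^*\tilde n .$$

This bracket extends to a Poisson bracket whose flows preserve the spectrum of $\sigma$. Let $x,\zeta$ be pointer coordinates with $\{x_j,\zeta_k\}=\delta_{jk}$.

The model is the submanifold $\mathcal S=\{(\rho_\theta,0)\}$. At its points, the cotangent space of $\mathcal P$ is $\mathcal E^+=\mathcal C\oplus\mathbb C^{2m}\supset\mathcal E$. For $e\in\mathcal E^+$ put $\hat e=\sqrt N\,Q_N(e)$, and for $h=\sum e\otimes e'$ put $\hat h=\sum\hat e\hat e'$. Mixed moments of these fluctuation operators and of the mirror ones obey Wick's formula up to $O(N^{-1/2})$, as one sees by expanding the sums over copies.

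A *symbol* is the sum of a constant, a smooth compactly supported function of $(\sigma,x)$, and a smooth compactly supported function on $\mathcal P$. Define $Q_N$ on symbols by Fourier inversion and $Q_N(e^{\mathrm if})=e^{\mathrm iQ_N(f)}$. A sequence of operators $Y_N$ is *semiclassical*, with principal symbol $G_0$, if there are symbols $G_l$ such that for every $k$

$$\Big\|Y_N-\sum_{l<k}N^{-l}Q_N(G_l)\Big\|=O(N^{-k}).$$

**Lemma 4.1.** *(a) Products of semiclassical sequences are semiclassical, and their principal symbols multiply.*

*(b) Let $H\in C_c^\infty(\mathcal P)$ be real, and let $\Phi$ be the time-one flow of $\dot G=\{G,H\}$. If $U=e^{\mathrm iNQ_N(H)}$, then $U^*Y_NU$ is semiclassical with principal symbol $G_0\circ\Phi$.*

*(c) Let $\phi$ be a fixed polynomial in fluctuation operators applied to $\Omega$. Locally uniformly in $\theta$, with symbols evaluated at $(\rho_\theta,0)$,*

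$$Y_N\phi=\Big[G_0+\frac{\widehat{dG_0}}{\sqrt N}+\frac1N\Big(G_1+\tfrac12\widehat{d^2G_0}\Big)\Big]\phi+O(N^{-3/2}). \tag{17}$$

*Moreover, $\langle\Omega,Y_N\Omega\rangle=G_0+\beta_0/N+O(N^{-2})$ locally in $C^1$, with $\beta_0$ smooth.*

*Proof.* For complex traceless $a$ we have $\|e^{\mathrm iQ_N(a)}\|\le e^{\|\operatorname{Im}a\|}$. By the Paley–Wiener–Schwartz theorem, $Q_N$ extends to all smooth functions of $\sigma$. Its norm is bounded, uniformly in $N$, by a $C^k$ norm on a fixed ball.

For Hermitian frequencies of norm at most $N^{1/3}$, the Baker–Campbell–Hausdorff series gives

$$e^{\mathrm iQ_N(a)}e^{\mathrm iQ_N(\tilde a)}=Q_N\big(e^{\mathrm i(a+\tilde a)}e^{\mathrm i\epsilon}\big),\qquad \epsilon=\frac{\mathrm i[a,\tilde a]}{2N}+\cdots .$$

Expand $e^{\mathrm i\epsilon}$ and the bosonic Weyl phase in powers of $1/N$. The remainder at order $k$ is bounded by $N^{-k}$ times a polynomial in the frequencies. Fourier transforms of symbols are measures with all moments finite, so we may integrate, and larger frequencies contribute $O(N^{-\infty})$. This gives a full expansion

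$$Q_N(G)Q_N(H)\sim Q_N\Big(GH-\frac{\mathrm i}{2N}\{G,H\}+\cdots\Big),$$

whose terms are bidifferential operators with coefficients polynomial in $\sigma$. Part (a) follows.

For (b), expand the equation $\partial_tY=\mathrm iN[Y,Q_N(H)]$ in the same way. Its leading order is solved by transport along the flow. Each later order is a transport equation with a known compactly supported source. Truncating at high order and using Duhamel's formula proves the claim.

For (17), expand $e^{\mathrm i\hat e/\sqrt N}\phi$ to second order under the Fourier integral. The remainder is at most $N^{-3/2}\|\hat e^3\phi\|=O(N^{-3/2}|e|^3)$. For the mean, expand

$$\langle e^{\mathrm iQ_N(a,n)}\rangle=(\operatorname{Tr}\rho e^{\mathrm ia/N})^Ne^{-|n|^2/(2N)}$$

together with its $\theta$-derivatives. An operator remainder $O(N^{-3})$ changes the mean by $O(N^{-2})$ in $C^1$. □

Call a real symbol $F(\sigma,x)$ a *readout* if it is invariant under unitary conjugation of $\sigma$. Readouts Poisson-commute, and their quantizations commute exactly. Indeed, they are built from the pointer positions and from the center of the algebra generated by the $N$th tensor powers of unitaries.

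### 4.2 Construction

We work near a compact part of $\mathcal S$. All functions are cut off away from the points and trajectories used, with invariant cutoffs for readouts.

Choose a smooth local retraction $z\mapsto\vartheta(z)$ onto the parameter space that depends only on $\sigma$. For a smooth field $e_\theta\in\mathcal E^+$, the function $z\mapsto e_{\vartheta(z)}(z)$ vanishes on $\mathcal S$ and has differential $e-\sum_i(\tau_ie)\,d\vartheta^i$ there. Hence there are functions $G_j$, independent of the pointers, with value $g_j$ and differential $w_j$ on $\mathcal S$. Likewise, every smooth field in $S^k\mathcal E_0^+$ is the $k$th derivative of a function vanishing to order $k$ on $\mathcal S$.

*Scalar target.* The Hessian of $G$ satisfies (7). By faithfulness the form (6) is positive definite, so its minimizer $h^*$ is smooth. Add a function vanishing to second order on $\mathcal S$ so that the Hessian becomes $h^*$, and measure $Q_N(G)$.

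*Vector target: geometry.* Here $\mathcal E=\mathcal E_0\oplus\operatorname{span}_{\mathbb R}w$ and $\iota w_j=0$, so $\iota(\mathcal E_0)=\iota(\mathcal E)$. If $c\cdot X$ commutes with $\rho$, then $c\in\ker\operatorname{Im}Z$ and hence $c\cdot n=0$. Therefore

$$\ker\Pi=\{c:[c\cdot X,\rho]=0\},\qquad \operatorname{rank}\Pi=s .$$

Let $\mathcal C_\rho\subset\mathcal C$ consist of the operators commuting with $\rho$. Inside $\mathcal E$,

$$\ker\iota\supset\operatorname{span}_{\mathbb R}w+\mathcal C_\rho. \tag{18}$$

The left side has dimension $d^2-1+2r-s$, and the right side has dimension $s+\dim\mathcal C_\rho\ge s+d-1$. Thus $s\le r+\binom d2$. If $s<p$, regularity forces equality in (18) and simple spectrum.

*First-order matching.* Choose functions $P_k$, independent of the pointers, with $P_k=0$ and $\{G_j,P_k\}=\Pi_{jk}$ on $\mathcal S$. Let $\Phi_1,\Phi_2$ be the time-one flows of

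$$H_1=-x\cdot P,\qquad H_2=G\cdot\zeta .$$

The first flow fixes $\mathcal S$ and $x$, and sends $G$ to $G-\Pi x$ to first order along $\mathcal S$. Since $\{G_j,G_k\}=0$ on $\mathcal S$, the second sends $x$ to $x+G$ to first order. Consequently $\tilde x=x\circ\Phi_2\circ\Phi_1$ satisfies

$$\tilde x=\theta,\qquad d\tilde x=w+(I-\Pi)\,dx\qquad\text{on }\mathcal S .$$

If $s=p$, take the readout $F=x$. Otherwise let $\lambda(\sigma)$ list the $d-1$ largest eigenvalues. Their differentials form a basis of $\mathcal C_\rho$, so $(I-\Pi)w=B(\theta)\,d\lambda$ for a smooth matrix $B$. Take

$$F=x+B(x)\big(\lambda(\sigma)-\lambda(\rho_x)\big).$$

Applying the $\tau_i$ gives $B\,\partial_\theta\lambda=I-\Pi$, so $\partial_xF=\Pi$ at the relevant points. In both cases the components of $F\circ\Phi_2\circ\Phi_1$ Poisson-commute and have differentials $w_j$ on $\mathcal S$.

Let $h^0$ be their Hessians. Differentiating these two facts gives (7) on $\mathcal E^+$, with $\partial_in_j$ unprojected. Projecting onto $\mathcal E$ gives a smooth solution of (7) itself. By Lemma 3.2, the free tuples form a vector bundle on which the objective has constant rank. Hence (6) has a smooth minimizer $h^*$.

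*Second-order matching.* Write $e\odot e'=e\otimes e'+e'\otimes e$, and let $\perp$ denote the component orthogonal to $\mathcal N$. Put

$$h_j=h_j^*+\sum_iw_i\odot(\partial_in_j)^\perp .$$

This tuple satisfies the same constraints as $h^0$. By constancy of rank, $c\cdot n=0$ implies $(c\cdot\partial_in)^\perp=0$. In particular, $\alpha\cdot h=\alpha\cdot h^*$.

Lemma 3.2(a) gives $h-h^0=\iota K+q$ with $q=(I-\Pi)(h-h^0)$, and $K\in S^3\mathcal E_0^+$ can be chosen smooth. Let $H_0$ vanish to third order on $\mathcal S$ and have third derivative $K$. Precomposing with its flow preserves values and differentials on $\mathcal S$, and adds $\iota K$ to the Hessians.

It remains to produce $q$ when $s<p$. For $c\in\ker\Pi$ we have $c\cdot\partial_xF=0$. The chain rule then places $c\cdot h^0$ in $S^2(\mathcal C+\operatorname{span}d\tilde x)$. Also $c\cdot h\in S^2\mathcal E$. Thus $c\cdot q$ is a tensor over $\mathcal E+\operatorname{span}d\tilde x$, annihilated by every $\iota_j$ and $\tau_i$.

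By equality in (18), the common kernel of these contractions in that space is spanned by the differentials of $\lambda(\sigma)-\lambda(\rho_{\tilde x})$. They are independent: if $c\cdot d\tilde x\in\mathcal C_\rho$, then both $(I-\Pi)c$ and $\Pi c$ vanish. We therefore obtain $q$ by adding to $F$ a quadratic form in $\lambda(\sigma)-\lambda(\rho_x)$ with coefficients smooth in $x$.

The procedure is now to apply the unitaries of $H_0,H_1,H_2$, in that order, and to measure the commuting operators $Q_N(F_j)$.

*Proof of Theorem 2.2(a).* In both experiments the outcome operators are semiclassical, with bias $\beta_0/N+O(N^{-2})$. In (V), add $N^{-1}(\beta-\beta_0)(x)$ to $F$. In (S), add $N^{-1}(\beta-\beta_0)\circ\vartheta$ to $G$. The bias becomes $\beta/N+O(N^{-2})$ in $C^1$. Since $\alpha\cdot n=0$, (17) gives

$$N\,\alpha\cdot D=\tfrac12\sum_j\alpha_j\hat h_j^{\,\circ}\Omega+O(N^{-1/2}). \tag{19}$$

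Wick's formula yields $N^2\|D\|_M^2=\frac12\|h^*\|_M^2+O(N^{-1/2})$. Now apply (11). □

## 5 The lower bound for arbitrary measurements

**Proposition 5.1.** *Under the assumptions of Theorem 2.1, put $\epsilon_N^2=N^2(b^TWb+\|D\|_M^2)$. Along any sequence of procedures for which $\int\pi\epsilon_N^2$ is bounded,*

$$\liminf N^2\int\pi\|D\|_M^2\ge\int\pi C_2 .$$

Pass to a subsequence realizing the lower limit. All constants below are uniform on the support of $\pi$. Put

$$u=\sqrt N\,(y-g),\qquad T=N^{1/10},\qquad \delta=(1+\epsilon_N)N^{-1/2}.$$

A function of $\theta$ is *negligible* if it is $O((1+\epsilon_N)^2N^{-1/10})$. Such functions tend to zero in $L^1(\pi)$.

### 5.1 Truncation and Gaussian moments

Mirror operators commute with $u$. Suppose $\phi$ is a bounded number of terms $f(u)P\Omega$, where $f$ is bounded by a power of $N$ and $P$ is a fixed polynomial in mirror fluctuations. Then

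$$\|\hat a'\phi\|\le\sqrt T\,\|\phi\|+O(N^{-\infty}),\qquad a'\in\mathcal C'. \tag{20}$$

To see this, split the spectrum of $|\hat a'|$ at $\sqrt T$. The tail projection commutes with $f(u)$, and all mirror moments are bounded.

Let $E$ be the spectral projection of $\{|u|>T\}$. The vectors $u_jE\Omega$ have a real Gram matrix, and $\|(u-\hat X)\Omega\|_M=\epsilon_NN^{-1/2}$. Replace $\hat X_j\Omega$ by the equal vector obtained from a complex mirror operator. Then (20) gives

$$\|uE\Omega\|_W=\|Eu\Omega\|_M\le O(\delta)+O(\sqrt T)\,\|E\Omega\| .$$

Since $\|E\Omega\|=O(T^{-1}\|uE\Omega\|_W)$, the last term can be absorbed. Thus

$$\|uE\Omega\|_W+\|E\Omega\|=O(\delta). \tag{21}$$

Choose a smooth compactly supported $\chi:\mathbb R^m\to\mathbb R^m$ equal to the identity on the unit ball, and put $\check u=(T\chi(u/T))^\circ$. For $v=(c,a')\in\mathcal R_{\mathbb C}$ define $\hat v=c\cdot\check u+\hat a'$. These operators are centered. By (10) and (21),

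$$\|\hat\nu_\alpha\Omega\|=O(\delta),\qquad [\hat v_1,\hat v_2]=\langle\psi,[a_1',a_2']\psi\rangle+N^{-1/2}\,\widehat{[a_1',a_2']^\circ}. \tag{22}$$

It follows that all moments of the $\hat v$ of degree at most four agree, up to negligible errors, with the Wick moments of covariance $\langle\jmath\bar v,\jmath v'\rangle$.

Indeed, decompose each factor by (13). Move factors from $\mathcal K$ to the right and factors from $\overline{\mathcal K}$ to the left. By (20) and (22), a term with such a factor next to $\Omega$ is $O(T^4\delta)$. The same bound holds for terms containing the nonscalar part of a commutator. Only mirror moments remain. The Fock fields of the vectors $\jmath v$ obey the same reduction without errors, which proves the claim.

### 5.2 Constraints on third moments

Define

$$\kappa_N(v_1,v_2,v_3)=\sqrt N\,\langle\Omega,\hat v_1\hat v_2\hat v_3\Omega\rangle .$$

By (22), exchanging two adjacent arguments changes $\kappa_N$ by a second moment. On mirror arguments, $\kappa_N$ is the one-copy third moment. If an outer argument is $\nu_\alpha$ on the right or $\bar\nu_\alpha$ on the left, apply Cauchy–Schwarz and the fourth-moment estimate. By (13), these cases bound every entry by $O(1+\epsilon_N)$ plus a negligible function.

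A subsequence therefore converges weakly in $L^1(\pi)$ to a trilinear form $\kappa$. We claim that the following are the same, almost everywhere, for every sequence of procedures under consideration:

1. the changes of $\kappa$ under exchange of adjacent arguments;
2. the restriction of $\kappa$ to $\mathcal C'$;
3. the values $\kappa(\bar\nu_{\alpha'},v,\nu_\alpha)$;
4. the sums $\kappa(\bar\ell_i,v,v')+\kappa(v,v',\ell_i)$.

The first two have just been identified. The third are zero, because (20) and (22) bound them at finite $N$ by $O(\sqrt N\,T\delta^2)$.

For the fourth, fix the $c$-components and the uncentered mirror matrices of $v,v'$, and differentiate $\langle\Omega,\hat v\hat v'\Omega\rangle$. We have $\partial_i\Omega=\sqrt N\,\hat\ell_i\Omega$. The operator $\partial_i\hat v$ is a scalar plus a function of $u$ of size $O(\sqrt N)$ supported in $\{|u|>T\}$. The scalar multiplies a zero mean. The other part contributes $O(\sqrt N\,T\delta^2)$, by (20) and (21). Hence

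$$\partial_i\langle\Omega,\hat v\hat v'\Omega\rangle=\kappa_N(\bar\ell_i,v,v')+\kappa_N(v,v',\ell_i)+\text{negligible}.$$

On $\{\pi>0\}$ the left side converges, as a distribution, to $\partial_i\langle\jmath\bar v,\jmath v'\rangle$. This proves the claim.

Let $\kappa^*$ be such a limit for the procedure of Section 4 with $\beta=0$. By item 1, $\Delta=\kappa-\kappa^*$ is symmetric. It is real, since complex conjugation reverses the order of real arguments. Items 2–4 now say that $\Delta$ is admissible.

### 5.3 Comparison with the constructed measurement

For every procedure under consideration,

$$\langle\hat v'\hat v\,\Omega,\ N\alpha\cdot D\rangle=\kappa_N(\bar v,\bar v',\nu_\alpha)+\text{negligible}. \tag{23}$$

Indeed, both $D_j$ and $\hat\nu_\alpha\Omega$ are orthogonal to $\Omega$, so we may center $\hat v'\hat v$. The truncation error is then

$$O\big(\sqrt N\,\|E(\hat v'\hat v)^\circ\Omega\|\,\|uE\Omega\|_W\big)=O(\sqrt N\,T^2\delta^2).$$

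For the constructed measurement, apply (17) to $y_j-g_j$ and to products of two such operators. On each polynomial vector $\phi$ it gives $u_j\phi=\hat w_j\phi+O(N^{-1/2})$ and $u_ju_k\phi=O(1)$. Hence $\check u_j\phi=\hat w_j\phi+o(1)$. On $\Omega$ the error is $O(N^{-1/2})$, by (21). Since $\check u=O(T)$, we may replace $\check u$ by $\hat w$ on the left of (23). Formula (19) and Wick's rule yield

$$\kappa^*(\bar v,\bar v',\nu_\alpha)=\langle\jmath v\otimes\jmath v',\alpha\cdot h^*\rangle .$$

By Lemma 3.2(b), at almost every $\theta$ there is therefore a free $k$ with

$$\kappa(\bar v,\bar v',\nu_\alpha)=\langle\jmath v\otimes\jmath v',\alpha\cdot(h^*+k)\rangle. \tag{24}$$

Return to the arbitrary procedures. Choose continuous symmetric tensors $t_\alpha$ over $\mathcal R_{\mathbb C}$ with $(\jmath\otimes\jmath)t_\alpha=\frac12\alpha\cdot h^*$. Let $\phi_\alpha=\hat t_\alpha^{\,\circ}\Omega$ be the corresponding centered quadratic vectors. Then

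$$N^2\|D\|_M^2\ge\sum_\alpha\big(2\operatorname{Re}\langle\phi_\alpha,N\alpha\cdot D\rangle-\|\phi_\alpha\|^2\big).$$

By (23), (24) and the Gaussian fourth moments, the right side converges weakly in $L^1(\pi)$ to

$$\operatorname{Re}\sum_\alpha\langle\alpha\cdot h^*,\alpha\cdot(h^*+k)\rangle-\tfrac12\|h^*\|_M^2 .$$

The term linear in $k$ vanishes because $h^*$ minimizes (6). The limit is $C_2$, which proves Proposition 5.1. □

*Proof of Theorems 2.1 and 2.2(b).* It suffices to consider subsequences on which the left side of (12) is bounded above. On them $\int\pi\epsilon_N^2$ is bounded, so Proposition 5.1 and (12) give both lower bounds. For the upper bound in (8), use Theorem 2.2(a) with smooth $\beta$ approaching $W^{-1}\gamma$ in $L^2(\pi)$. □

## 6 Regularity, minimax risk and worked examples

### 6.1 Regularity is generic

*Proof of Proposition 2.3.* Fix $W$ and a state $\rho$ with simple spectrum. After a linear change of parameters, take $W=I$ and write $M=I+\mathrm iJ$. The first condition in (3) fixes $J$ on the range of $\operatorname{Im}Z$. On the kernel, which has dimension $p-2r$, it allows any real skew contraction. We have $\operatorname{rank}M=p-r$ exactly when that contraction is strict.

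Since $\Lambda=VW$ is invertible, the second condition in (3) expresses $(\partial_i\rho)$ as a semialgebraic function of $(X,J)$. This function does not depend on the block of $J$ within the $(p-s)$-dimensional space $\{c:[c\cdot X,\rho]=0\}$.

We count dimensions at fixed $r,s$. The diagonal parts of $X$ contribute $p(d-1)$. The off-diagonal parts define a rank-$s$ map from $\mathbb R^p$ to a symplectic space of dimension $d^2-d$, and the pulled-back form has rank $2r$. Pullback is a submersion on injective maps, and skew forms of corank $k$ have codimension $\binom k2$. These parts thus contribute at most

$$s(p-s)+s(d^2-d)-\binom{s-2r}2 .$$

The effective part of $J$ contributes $\binom{p-2r}2-\binom{p-s}2$. The total is at most

$$p(d^2-1)-(p-s)(d^2-d+2r-2s).$$

So the tuples $(\partial_i\rho)$ that violate the condition on $s$ form a null set. If no optimal $J$ is a strict contraction on the kernel, its effective part lies on the boundary of the projected ball. The dimension then drops by one, so these tuples form a null set too.

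Now let $\rho$ and $W$ vary. The exceptional data are semialgebraic and null. On their complement, make a semialgebraic choice of $(X,M)$ satisfying (4). A semialgebraic map is smooth outside a set of lower dimension, and such a set lies in an algebraic hypersurface [5]. Apply this to $(X,M,r)$.

If $p=d^2-1$, the $X_j$ are determined by their constraints and form a basis of $\mathcal C$. At simple spectrum, $r=\binom d2$ and $s=d^2-d$. Taking $J=0$ on $\ker\operatorname{Im}Z$ proves the last assertion. □

### 6.2 Minimax excess risk

Put $(\mathcal L\phi)_k=\sum_i(2\Lambda_{ik}\partial_i\phi+\phi\,\partial_i\Lambda_{ik})$.

**Corollary 6.1.** *In a regular experiment (V), let $U$ be a bounded smooth domain with closure in $\Theta$. Then*

$$\lim_{N\to\infty}\ \inf\ \sup_{\theta\in U}N^2\Big(R_N-\frac{C_1}N\Big)=-\mu(U),$$

*where $\mu(U)$ is the least Dirichlet eigenvalue of the form $\int_U\big(\|\mathcal L\phi\|_{W^{-1}}^2-C_2\phi^2\big)$.*

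*Proof.* The priors $\pi=\phi^2$ in (8) give the lower bound. The form is elliptic because $\Lambda$ is invertible. Let $\phi$ be its positive ground state on a slightly larger domain $U'$, and put $\beta=W^{-1}\mathcal L\phi/\phi$ near $\overline U$. The eigenvalue equation says precisely that $C_2^\beta=-\mu(U')$. Apply (9) and let $U'$ decrease to $U$. □

### 6.3 Curvature and incompatibility

Take a commuting one-parameter family with Fisher information $I$, target $\theta$ and $W=1$. Write $\nabla w=\Gamma X+e$ with $e\perp X$, so that $\Gamma=-\operatorname{Tr}X\ddot\rho$. The minimizer is $h=\Gamma X\otimes X+X\odot e$. The number $\|e\|$ is Efron's curvature, and (6) recovers the classical formula

$$C_2=\frac{\|e\|^2}{I}+\frac{\Gamma^2}{2I^2}.$$

Next take the qubit phase model $\rho=\frac12(I+\eta\cos\theta\,\sigma_x+\eta\sin\theta\,\sigma_y)$, with known $0<\eta<1$. At $\theta=0$, the feasible tensor $-\eta^{-2}\sigma_y\odot\sigma_x^\circ$ has zero real inner product with every free tensor. Thus

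$$C_1=\eta^{-2},\qquad C_2=(1-\eta^2)\,\eta^{-4}.$$

Finally take $\rho=\frac12(I+\theta_1\sigma_x+\theta_2\sigma_z)$ with $W=I$ and $0<|\theta|<1$. Each coordinate alone is estimated without second-order cost by its sample mean. Since $\operatorname{Im}Z=0$, estimating both costs nothing extra at first order. The experiment is regular, with $r=0$ and $s=1$.

At $\theta=(0,\eta)$, the first constraint in (7) gives $h_j=t_j\,\sigma_y\otimes\sigma_y$. The second forces $t_2=1/\eta$. Hence

$$C_1=2-|\theta|^2,\qquad C_2=\frac1{2|\theta|^2}.$$

Here the whole second-order term is due to incompatibility.

### 6.4 Full tomography

Use linear coordinates and the loss $\operatorname{Tr}(y-\rho)^2$, at $\rho=\operatorname{diag}(\lambda_1>\dots>\lambda_d)$. Index tuples by complex matrix entries, so that $X_{ab}=(|b\rangle\langle a|)^\circ$ and $\|X_{ab}\|^2=\lambda_a$ for $a\ne b$. We may take

$$\|v\|_M^2=\sum_a\|v_{aa}\|^2+2\sum_{a<b}\|v_{ab}\|^2 .$$

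The array $n$ is strictly lower triangular, with orthogonal entries and $\|n_{ba}\|^2=\lambda_a-\lambda_b$. At nearby states it is conjugated by the eigenbasis, whose first variation is $A_{ab}=d\rho_{ab}/(\lambda_b-\lambda_a)$, $A_{aa}=0$. For $a\le b$ this gives

$$dn_{ab}=\sum_{c>b}A_{ac}n_{cb}-\sum_{c<a}n_{ac}A_{cb}.$$

The first constraint in (7) makes the $\mathcal C\otimes\mathcal C$ part of $h$ zero, and fixes its mixed part by this formula.

By averaging, we may take a minimizer equivariant under diagonal unitaries. The complex tensor square of $\mathcal N$ contains only sums of negative roots as weights. It therefore contributes nothing to $h_{ab}$ for $a\le b$, and

$$\tfrac12\|h_{ab}\|^2=\sum_{c>b}\frac{\lambda_a(\lambda_b-\lambda_c)}{(\lambda_a-\lambda_c)^2}+\sum_{c<a}\frac{\lambda_c(\lambda_c-\lambda_a)}{(\lambda_c-\lambda_b)^2}.$$

Collecting terms with the same denominator gives

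$$C_1=1-\operatorname{Tr}\rho^2+2\sum_{a<b}\lambda_a,\qquad C_2=2\sum_{a<b}(b-a)\frac{\lambda_a}{\lambda_a-\lambda_b}. \tag{25}$$

For a qubit of Bloch length $\eta$ there is an independent check. Measure the total spin $j$ and a spin-coherent direction, and scale that direction by $2(j+1)/N$. This estimate of the Bloch vector is unbiased, and

$$\mathbb E\,j(j+1)=\frac{3N+N(N-1)\eta^2}4,\qquad \mathbb E\,j=\frac{N\eta}2+\frac{1-\eta}{2\eta}+o(1).$$

Its Hilbert–Schmidt risk is therefore

$$\frac{3+2\eta-\eta^2}{2N}+\frac{1+\eta}{\eta N^2}+o(N^{-2}),$$

in agreement with (25).
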